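# Optimal Convergence Rate of Layered Mappings for the AWGN Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mappings are studied that form the input of an additive white Gaussian noise (AWGN) channel by adding $K$ independent layers, each uniform over a list of $q$ freely chosen real numbers. The binomial mapping of the central limit theorem approach is an example with $q=2$. For fixed $q$ and fixed signal-to-noise ratio, the decay of the smallest gap to capacity is determined as $K\to\infty$. The gap has order $K^{-2}$ for $q=2,3,4$. For $q\ge5$ it equals $\exp(-K^{\gamma_q+o(1)})$, where $\gamma_q<1$ is given explicitly through a zero of the real part of a Hurwitz zeta function. The lower bound holds for all choices of the layers. The matching mappings can be placed on equidistant constellations; their existence is shown non-constructively.

## I. Introduction

A code with uniformly distributed symbols can operate near the capacity of the AWGN channel if a mapping turns $M$ equiprobable symbols into a nearly Gaussian input [2, p. 208]. Böcherer [1] compares two such mappings for $M=2^m$. The *central limit theorem* (CLT) approach [3], [4] adds up the $m$ bits, and its gap to capacity decays polynomially in $m$. *Geometric shaping* [4] uses a table with $2^m$ entries, and its gap decays exponentially. Böcherer shows numerically that optimized tables on equidistant points beat the CLT approach, and he calls for analytical bounds that go beyond it.

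Such tables give up the main feature of the CLT approach, namely that the input is a sum of small independent pieces. We determine how far the approach can be improved while this feature is kept. A *layer* is a vector $x\in\mathbb R^q$, whose entries may repeat. A *layered mapping* produces the input

$$X=x_1(U_1)+\dots+x_K(U_K),\tag{1}$$

where $x_1,\dots,x_K$ are arbitrary layers and the $U_i$ are independent and uniform on $\{1,\dots,q\}$. It maps $M=q^K$ symbols and is described by $Kq$ numbers. The same signal arises on a Gaussian multiple-access channel with $K$ users, $q$ equiprobable symbols per user, and a sum-power constraint. Two questions arise.

- **Q1** How large must $q$ be to improve on the order of the CLT approach?
- **Q2** What is the best rate for a given $q$? Can it be exponential, as for geometric shaping?

The answer to Q1 is $q=5$. To answer Q2 for $q\ge5$, define

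$$\theta=\arctan\frac{\log(q-1)}{\pi},\qquad \tau=1-\frac{2\theta}{\pi},$$

and let $p_q$ be the unique $p\in(2,4)$ with

$$\sum_{k=0}^\infty \operatorname{Re}\bigl((2k+1)\pi+i\log(q-1)\bigr)^{-p}=0.\tag{2}$$

We prove that for fixed $q\ge5$ and fixed $\mathsf{snr}>0$, the smallest gap is

$$\exp\bigl(-K^{\gamma_q+o(1)}\bigr),\qquad \gamma_q=\frac1{1+\tau p_q}.\tag{3}$$

Thus three-bit layers already beat every power of $m$, while no fixed layer size reaches the rate of geometric shaping. To our knowledge, only polynomial rates were previously known for fixed $q$.

Sec. II sets up the problem. Sec. III proves the lower bound and Sec. IV the matching upper bound. Sec. V relates the result to earlier work, and Sec. VI evaluates the exponent.

## II. Problem Statement

### A. Gap to Capacity

The channel output is $Y=\sqrt{\mathsf{snr}}\,X+N$ with $N\sim\mathcal N(0,1)$. Let $D(K,q)$ be the infimum of

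$$D=\tfrac12\log(1+\mathsf{snr})-\mathbb I(X;Y)$$

over all inputs (1) with $\mathbb E X^2\le1$. Centering $X$ and scaling it up do not decrease the mutual information, so we may take $X$ to have mean 0 and variance 1. If $f$ is the density of $Y$ and $g$ that of $\mathcal N(0,1+\mathsf{snr})$, then

$$D=\mathbb D(f\Vert g)=\int (f\log f-g\log g).\tag{4}$$

Logarithms are natural. The positive constants $c,C$ may change from line to line. They may depend on $q$, $\mathsf{snr}$ and fixed auxiliary parameters, but not on $K$, the layers, or the degree $d$ of Sec. IV. Unless stated otherwise, $q\ge5$.

### B. Roots of a Layer

For a layer $x$, let $v(x)$ be its variance and $\rho(x)=\max x-\min x$ its range. Put

$$\varphi_x(z)=\frac1q\sum_j e^{zx(j)},\qquad L_x(z)=\log\bigl(\varphi_x(z)\varphi_x(-z)\bigr).$$

The *roots* of $x$ are the numbers $\zeta=i/z$, where $z$ runs through the zeros of $\varphi_x$ with $\operatorname{Im}z>0$, counted with multiplicity. They lie in the right half-plane. Multiplying $x$ by $r>0$ multiplies its roots by $r$.

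Since $\varphi_x$ has exponential type, $\sum|\zeta|^s<\infty$ for $s>1$, and Hadamard's factorization gives

$$\varphi_x(z)\varphi_x(-z)=\prod_\zeta(1+z^2\zeta^2)(1+z^2\bar\zeta^2).\tag{5}$$

Define $Z_x(s)=\sum_\zeta\operatorname{Re}\zeta^s$ for $s>1$. By (5), $v(x)=2Z_x(2)$, so every non-constant layer has a root.

**Lemma 1.**

1. Every root satisfies $|\arg\zeta|\le\theta$. Equality requires $\rho(x)\operatorname{Im}z=\pi$.
2. For $\theta'\in(\theta,\pi/2)$, $L_x$ is holomorphic on $|\arg z|\le\pi/2-\theta'$, and $|L_x(z)|\le C+\rho(x)|z|$ there.
3. On $\rho(x)|z|\le2$, $L_x$ is holomorphic and $|L_x|\le C$.

*Proof.* Let $z=y(\nu+i)$ with $y>0$ and $\nu\ge\mu>0$. Put $\delta_j=y(\max x-x(j))$ and $S=qe^{-z\max x}\varphi_x(z)$. On $\delta\ge0$, the function $e^{-\mu\delta}(\cos\delta+\mu\sin\delta)$ has minimum $-e^{-\mu\pi}$, attained only at $\delta=\pi$. One of the $\delta_j$ is zero, so

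$$\operatorname{Re}\bigl((1+i\mu)S\bigr)=\sum_je^{-\nu\delta_j}(\cos\delta_j+\mu\sin\delta_j)\ge1-(q-1)e^{-\mu\pi}.$$

For $\mu=\tan\theta$ the right side is zero. Hence $S=0$ forces $\nu=\mu$ and $\delta_j=\pi$ for the other $q-1$ indices. For $\mu=\tan\theta'$ the right side is positive and $|S|\le q$, so $\log S$ is bounded. Applying this to $x$ and $-x$ and using conjugation gives 1) and 2).

For 3), translate $x$ so that $|x(j)|\le\rho(x)/2$. Then $e^{-1}\cos1\le\operatorname{Re}\varphi_x(z)\le|\varphi_x(z)|\le e$. ∎

## III. Convergence Rate

### A. A Fractional Cumulant

For $q\le4$, fourth cumulants cannot cancel because they all have the same sign. For $q\ge5$, this role is taken by

$$\Psi_p(x)=\int_0^\infty\bigl(L_x(t)-v(x)t^2\bigr)t^{-p-1}\,dt,\qquad 2<p<4.$$

This function is twice continuously differentiable, even, translation invariant, and homogeneous of degree $p$. Integrating the logarithm of (5) term by term gives

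$$\Psi_p(x)=-c_pZ_x(p),\qquad c_p=2\int_0^\infty\bigl(t^2-\log(1+t^2)\bigr)t^{-p-1}dt>0.\tag{6}$$

Let $b=(1,0,\dots,0)$. The zeros of $\varphi_b$ are $\log(q-1)+(2k+1)\pi i$, so the sum in (2) is $Z_b(p)$.

**Lemma 2.** Equation (2) has a unique solution $p_q\in(2,4)$. For $p_q<p<4$ we have $Z_b(p)<0$. For $2<p<p_q$, every layer satisfies $\Psi_p(x)\le-c\rho(x)^p$.

*Proof.* *The layer $b$.* Put $v=v(b)=(q-1)/q^2<1/6$ and

$$\ell(t)=L_b(t)-vt^2=\log\bigl(1+2v(\cosh t-1)\bigr)-vt^2.$$

The derivative $\ell'$ has the sign of $\sum_{k\ge1}\bigl(\frac1{2k+1}-2v\bigr)\frac{t^{2k+1}}{(2k)!}$. These coefficients change sign once, from positive to negative. Hence $\ell$ is positive on some interval $(0,t_0)$ and negative afterwards. It follows that $t_0^p\Psi_p(b)$ is strictly increasing in $p$. It tends to $-\infty$ as $p\downarrow2$ and to $+\infty$ as $p\uparrow4$. With (6), this proves the first two claims.

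*Reduction to three values.* Let $p<p_q$. Let $x$, with mean 0 and variance 1, attain the maximum $\lambda$ of $\Psi_p(\cdot)/v(\cdot)^{p/2}$. By compactness and homogeneity, it suffices to show $\lambda<0$.

For $\xi\in[\min x,\max x]$, put $w(\xi,t)=e^{t\xi}/\sum_je^{tx(j)}\le1$ and

$$\Phi(\xi)=\int_0^\infty\Bigl(w(\xi,t)-w(\xi,-t)-\frac{2t\xi}q\Bigr)t^{-p}dt-\frac{p\lambda\xi}q.$$

The function $\Psi_p(\cdot)-\lambda v(\cdot)^{p/2}$ is maximal at $x$. Its $j$th partial derivative there is $\Phi(x(j))$, which must vanish. If $x(j)=x(k)$ with $j\ne k$, its second derivative in the direction $e_j-e_k$ is $2\Phi'(x(j))$. Hence $\Phi'\le0$ at every repeated entry. Moreover,

$$\Phi'(\xi)=\int_0^\infty\Bigl(w(\xi,t)+w(\xi,-t)-\frac2q\Bigr)t^{1-p}dt-\frac{p\lambda}q$$

is strictly convex.

By Rolle's theorem, $x$ takes at most three values. If it takes three, then $\Phi'>0$ at both extreme values, so neither is repeated. If it takes two, then $\Phi'>0$ at one of them. Up to permutations and affine maps, $x=(1,-\eta,0,\dots,0)$ with $0\le\eta\le1$.

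*The remaining family.* Put $A(t)=(e^t-1)/(e^t+q-1)$ and $\alpha(t)=qA(t)/t>0$. Direct calculation gives

$$\varphi_x(t)=\varphi_b(t)\varphi_b(-\eta t)\bigl(1-A(t)A(-\eta t)\bigr),\qquad L_b'(t)=vt\bigl(\alpha(t)+\alpha(-t)\bigr),$$

$$\frac1{\alpha(t)}=\frac t2\coth\frac t2-t\Bigl(\frac12-\frac1q\Bigr).$$

For $t\ge0$, the last formula shows that $\alpha(-t)\le1$, that $1/\alpha(t)+1/\alpha(-t)\ge2$, and that $\alpha(t)/\alpha(-t)$ is increasing. Therefore

$$\alpha(\eta t)-1\le\frac{\alpha(\eta t)}{\alpha(-\eta t)}\bigl(1-\alpha(-\eta t)\bigr)\le\frac{\alpha(t)}{\alpha(-t)}\bigl(1-\alpha(-\eta t)\bigr).\tag{7}$$

We obtain

$$L_x(t)-L_b(t)-L_b(\eta t)\overset{(a)}\le\frac{\eta t^2}{q^2}\bigl(\alpha(t)\alpha(-\eta t)+\alpha(-t)\alpha(\eta t)\bigr)\overset{(b)}\le\frac{\eta\,tL_b'(t)}{q-1},$$

where (a) uses $\log(1+u)\le u$ and (b) uses (7). Since $v(x)=v\,(1+\eta^2+2\eta/(q-1))$, this reads

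$$L_x(t)-v(x)t^2\le\ell(t)+\ell(\eta t)+\frac{\eta\,t\ell'(t)}{q-1}.$$

Integration gives $\Psi_p(x)\le\bigl(1+\eta^p+p\eta/(q-1)\bigr)\Psi_p(b)<0$. ∎

### B. Lower Bound for $q\ge5$

Fix $p\in(2,p_q)$ and $\theta'\in(\theta,\pi/2)$, and put $\tau'=1-2\theta'/\pi$. Consider an input (1) with gap $D$, where $K$ is large. Rescale all layers by a common factor so that $\max_i\rho(x_i)=1$. Define

$$V=\sum_iv(x_i)\le K,\qquad F(z)=\sum_iL_{x_i}(z)-Vz^2,\qquad \Lambda=\frac{c_0\log(1/D)}{\log K},$$

with a small constant $c_0$ fixed in Step 1. If $\Lambda<\log^2K$, then $\log(1/D)=O(\log^3K)$, which is stronger than the bound we want. So assume $\Lambda\ge\log^2K$.

*Step 1: $F$ is small near the origin.* By (4) and Pinsker's inequality, $|\mathbb Ee^{itX}-e^{-t^2/2}|\le C\sqrt D$ for $|t|\le1$. Hence $|F(it)|\le C\sqrt D$ for $|t|\le K^{-1/2}$. By Lemma 1, $|F|\le CK$ on $|z|\le2$.

In this disk, the segment $i[-K^{-1/2},K^{-1/2}]$ has harmonic measure at least $c/\log K$ at all points $|z|\le1$. Indeed, the Green function of the disk, averaged over the segment, is at most $C\log K$ on the segment and at least $c$ on $|z|\le1$. For suitable $c_0$, the two-constants theorem gives

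$$|F(z)|\le CKe^{-\Lambda},\qquad|z|\le1.\tag{8}$$

*Step 2: many layers are large.* By compactness and Hurwitz's theorem, there is a constant $R\ge1$ such that $\varphi_x$ has a zero in $|z|<R$ whenever $\rho(x)=1$. Call $x_i$ large if $\rho(x_i)\ge1/(4R)$. Let $n\ge1$ be the number of large layers, and let $\Pi(z)$ be the product of $\varphi_{x_i}(z)\varphi_{x_i}(-z)$ over them. Then $\Pi(0)=1$ and $|\Pi(z)|\le e^{n|z|}$.

By Lemma 1, $\Pi F'$ extends holomorphically to $|z|\le4R$ and is bounded there by $KC^n$. By (8), it is bounded by $KC^ne^{-\Lambda}$ on $|z|\le1/2$. The three-circles theorem gives $|\Pi F'|\le KC^ne^{-c\Lambda}$ on $|z|\le2R$.

We use the minimum modulus theorem [10, Ch. I]. For an entire $\Pi$ with $\Pi(0)=1$, it states that $\log|\Pi|\ge-C\log\max_{|z|\le4eR}|\Pi|$ on $|z|\le2R$, outside disks whose radii sum to at most $R/4$. Thus $|\Pi|\ge C^{-n}$ on some circle $|z|=r$ with $R\le r\le2R$.

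The integral of $F'/(2\pi i)$ over this circle counts the enclosed zeros of $\Pi$, so it is at least 1. Hence $1\le KC^ne^{-c\Lambda}$, which gives $n\ge c\Lambda$ and

$$S:=\sum_i\rho(x_i)^p\ge c\Lambda.\tag{9}$$

*Step 3: $F$ stays small along the real axis.* On the region $|z|\ge1$, $|\arg z|\le\pi\tau'/2$, the function $F(z)z^{-2}\exp(\Lambda z^{-1/\tau'})$ is bounded. By Lemma 1 and (8), its modulus is at most $CK$ on the boundary, and therefore throughout.

Put $T=(\Lambda/(2\log K))^{\tau'}$. Then $|F(t)|\le Ct^2/K$ on $[1,T]$. Since $F(z)=O(z^4)$, (8) also gives $|F(t)|\le Ct^4/K$ on $[0,1]$.

*Step 4: the fractional cumulants add up.* We have

$$cS\overset{(a)}\le-\int_0^\infty F(t)t^{-p-1}dt\overset{(b)}\le\frac CK+CVT^{2-p}\overset{(c)}\le\frac CK+CK^{1-2/p}S^{2/p}T^{2-p}.$$

Here (a) is Lemma 2, (b) uses Step 3 and $L_{x_i}(t)\ge0$, and (c) is Hölder's inequality. Since $S\ge1$, it follows that $ST^p\le CK$. With (9), we get $\Lambda^{1+\tau'p}\le CK(\log K)^{\tau'p}$. Taking $p$ close to $p_q$ and $\theta'$ close to $\theta$ proves the following.

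**Proposition 1.** Let $q\ge5$ and $\epsilon>0$. Then $D(K,q)\ge\exp(-K^{\gamma_q+\epsilon})$ for all large $K$.

### C. The Case $q\le4$

A centered layer satisfies $x(j)^2\le(q-1)v(x)$, so its fourth moment is at most $(q-1)v(x)^2$. For $q=4$ and $v(x)>0$, equality would require $x(j)^2\in\{0,3v(x)\}$ for all $j$. This contradicts $\sum_jx(j)^2=4v(x)$. By compactness, every layer with $q\le4$ has fourth cumulant at most $-cv(x)^2$. The variances sum to 1, so $X$ has fourth cumulant at most $-c/K$.

Hoeffding's inequality bounds $\mathbb EY^8$ uniformly. By the Cauchy–Schwarz inequality,

$$\frac c{K^2}\le\Bigl(\int y^4(f-g)\Bigr)^2\le C\int(\sqrt f-\sqrt g)^2\le CD.$$

Conversely, take $K$ identical layers with equidistant entries. Then $Y$ is a normalized sum of $K$ i.i.d. variables with finite entropy, finite moments of all orders, and zero third cumulant. For such sums, $\mathbb D(f\Vert g)=O(K^{-2})$ by [6, Cor. 1.2]. This proves:

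**Proposition 2.** For $q=2,3,4$, we have $D(K,q)=\Theta(K^{-2})$.

## IV. Layers with Optimal Exponent

### A. Moment Problem

**Proposition 3.** Let $q\ge5$ and $\epsilon>0$. For all large $d$ and all $K\ge d^{1/\gamma_q+\epsilon}$, some input (1) has the same first $2d$ moments as $\mathcal N(0,1)$.

We first check that every input with these moments satisfies

$$D\le Ce^{-cd}.\tag{10}$$

Taylor's formula gives $|\mathbb Ee^{itX}-e^{-t^2/2}|\le2(t^2/2)^d/d!\le2(e/8)^d$ for $|t|\le\sqrt d/2$. The noise damps the higher frequencies, so Fourier inversion gives $\sup|f-g|\le Ce^{-cd}$. Both densities are below 1, and $u\log u$ is Hölder continuous on $[0,1]$. Hence the range $|y|\le d$ contributes at most $Ce^{-cd}$ to (4). On $|y|>d$, use $f\log f\le0$ and the Gaussian tail of $g$. This proves (10).

For a function $P$ and a layer $x$, write

$$P[x]=\sum_\zeta\operatorname{Re}P(\zeta),$$

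where the sum is over the roots of $x$. Let $\mathcal P_d$ be the real span of $\zeta^4,\zeta^6,\dots,\zeta^{2d}$. We look for layers $x_1,\dots,x_n$, not all constant, with

$$\sum_{i=1}^nP[x_i]=0\quad\text{for all }P\in\mathcal P_d.\tag{11}$$

By (5), the sum of the $2n$ layers $\pm x_i$ then has vanishing cumulants of orders $3,\dots,2d$. After normalization, it has the required moments.

### B. Construction

We first build layers in which one root can be moved freely. On the right half-plane, define the *height* $h(\zeta)=|\zeta|/\cos(\arg\zeta)$. Note that $h(i/z)=1/\operatorname{Im}z$.

**Lemma 3.** There are layers $x(\omega)$, defined and continuous for $\omega\ne0$ with $|\arg\omega|\le\theta$, such that $x(r\omega)=rx(\omega)$ for $r>0$ and $x(e^{i\theta})$ is a positive multiple of $b$. The roots of $x(\omega)$ are $\omega$ and continuous functions $\zeta_k(\omega)$, $k\ge1$, with the following properties.

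1. $h(\zeta_k(\omega))\le3h(\omega)/(4k+1)$.
2. $|\arg\zeta_k(\omega)|\le\theta_0$ for a constant $\theta_0<\theta$.
3. The curves $\phi\mapsto\zeta_k(e^{i\phi})$ have length at most $C$, uniformly in $k$.

*Proof.* For $1\le j\le q-2$ and $t\in[0,1]$, take the layer with $j$ entries 1, one entry $t$, and $l=q-1-j$ entries 0. These layers form a single path, because $(j,1)$ and $(j+1,0)$ give the same layer. Consider the zeros $z=\xi+iy$, $y>0$, of

$$G(z)=je^z+e^{tz}+l.$$

If $\cos y\ge0$, then $|je^z+l|^2\ge e^{2\xi}+1>|e^{tz}|^2$. So every zero has $\cos y<0$.

Next, every zero satisfies

$$e^{|\xi|}\le Cy.\tag{12}$$

To see this for $\xi\ge1$, write $|j+e^{-(1-t)z}|=le^{-\xi}$. The left side is at least 1 if $(1-t)y\le\pi/2$. Otherwise it is at least $1-e^{-(1-t)}\ge\pi/(4y)$. The case $\xi\le-1$ is symmetric.

The zeros in each strip $2\pi k+\pi/2<y<2\pi k+3\pi/2$, $k\ge0$, therefore stay in a compact subset of that strip. At $t=0$ the strip contains exactly one zero $z_k$, and so it does for all $t$. This gives property 1 for the roots $i/z_k$ relative to $i/z_0$. Property 2 follows from (12) for large $k$, and from Lemma 1 and compactness for the remaining $k\ge1$.

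At a zero, $G'(z)=(1-t)je^z-tl$. Since $\operatorname{Re}e^z<0$, we have $|G'(z)|\ge\frac12\min(1,e^\xi)$. By (12), $|dz_k/dt|\le2|z_k|e^{|\xi|}\le C|z_k|^2$. So $i/z_k$ has a uniformly bounded derivative in $t$.

Finally,

$$\frac d{dt}\log z_0=-\frac1{je^{(1-t)z_0}+t}.$$

Suppose this is real for some $t\in(0,1)$. Then $(1-t)y=\pi$, and $G(z_0)=0$ forces $e^{z_0}$ to be real. This gives $y=\pi$ and $t=0$, a contradiction. Thus $\arg z_0$ is strictly monotone in $t$ for each $j$.

At $t=0$ we have $z_0=\log((q-j)/j)+i\pi$, and at $t=1$ the same with $j+1$ in place of $j$. Hence $\arg(i/z_0)$ decreases from $\theta$ to $-\theta$ along the whole path. Select the layer with $\arg(i/z_0)=\arg\omega$ and scale it so that this root becomes $\omega$. Property 3 follows from the derivative bound. ∎

**Lemma 4.** For each $p>p_q$ there is $\theta_1<\theta$ with the following property. For every $s\ge p$, some $\omega$ with $|\arg\omega|\le\theta_1$ satisfies $Z_{x(\omega)}(s)<0$.

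*Proof.* We first allow $|\arg\omega|\le\theta$. For $s<4$, the layer $b$ works by Lemma 2.

For $s\ge4$ with $s\theta\ge\pi$, take $\omega=e^{i\pi/s}$. Then $h(\omega)\le\sqrt2$, and Lemma 3 gives

$$Z_{x(\omega)}(s)\le-1+\sum_{k\ge1}\Bigl(\frac{3\sqrt2}{4k+1}\Bigr)^4<-0.4.$$

For $s\ge4$ with $s\theta<\pi$, take $\omega=e^{i\theta}$. Here $\theta<\pi/4$, and the explicit roots of $b$ give $|\zeta_k|\le\sqrt2/(2k+1)$. Since $q\ge5$,

$$Z_{x(\omega)}(s)\le\cos\Bigl(4\arctan\frac{\log4}\pi\Bigr)+\sum_{k\ge1}\frac4{(2k+1)^4}<-0.09+0.06.$$

For large $s$, the chosen angle $\pi/s$ is at most $\theta/2$. On the remaining compact range of $s$, joint continuity in $(\omega,s)$ shows that finitely many $\omega$ with $|\arg\omega|<\theta$ suffice. ∎

Fix $p\in(p_q,4)$. Fix angles $\theta_0\le\theta_1<\theta_2<\theta$, with $\theta_1>0$ as in Lemma 4. We may take $\theta_1$ arbitrarily close to $\theta$. Define

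$$\Omega=\{\zeta\ne0:|\arg\zeta|\le\theta_2,\ h(\zeta)\le1\},$$

$$H_P(r)=\sup\{|P(\zeta)|:|\arg\zeta|\le\theta_1,\ h(\zeta)\le r\},\qquad 0<r\le1.$$

Cover $\Omega\cap\{h\ge1/2\}$ by finitely many open disks centered in this set. Choose them so small that their closures lie in the open sector $|\arg\zeta|<\theta$ and $h$ varies by a factor of at most $4/3$ on each closure. Let $\mathcal D$ consist of these disks multiplied by $1,\frac12,\frac14,\dots$

The set $\Gamma_d$ consists of the zero layer and the following layers.

- The layers $x(\omega)$ for $\omega\in\Omega$ with $\arg\omega\in(\theta_2/d)\mathbb Z$. They form $2d+1$ segments.
- The layers $x(\omega)$ for $\omega$ on the boundary of a disk in $\mathcal D$.
- The segment $ru$, $0<r\le1$, where $u=\frac{2\pi}q(0,1,\dots,q-1)$. The roots of $u$ are the numbers $1/k$ with $q\nmid k$.

For large $d$, every circle meets one of the first $2d+1$ segments. We traverse each segment from zero outward and back, going around each circle once on the way. Since the circles shrink to zero, this is a continuous path. It visits the zero layer $2d+3$ times, and all its other layers are non-constant. We will solve (11) on this path.

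### C. Proof of Proposition 3

Call $P\in\mathcal P_d$ *admissible* if $P[x]\ge-1$ for all $x\in\Gamma_d$. The next three lemmas show that admissible polynomials cannot be large.

**Lemma 5.** Let $P$ be admissible, $\zeta\in\Omega$ and $r=h(\zeta)$. Then

$$|P(\zeta)|+r|P'(\zeta)|\le CB,\qquad B=1+\sum_{k\ge1}H_P\Bigl(\frac{4r}{4k+1}\Bigr).$$

*Proof.* Consider a disk of $\mathcal D$ that meets $E=\Omega\cap\{r/2\le h\le r\}$. On its boundary, Lemma 3 gives

$$\operatorname{Re}P(\omega)=P[x(\omega)]-\sum_{k\ge1}\operatorname{Re}P(\zeta_k(\omega))\ge-B.$$

By the minimum principle, this also holds inside. These disks cover the $cr$-neighborhood of $E$, and $|P(r/2)|\le B$. Apply the Borel–Carathéodory inequality along a chain of boundedly many disks of radius $cr$ from $r/2$ to $\zeta$. Then apply Cauchy's estimate. ∎

**Lemma 6.** Let $Q$ be continuous on $\Omega$, holomorphic in its interior, and real on $(0,1]$. Suppose that $H_Q(r)\le r^p$ and

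$$|Q(\zeta)|\le C\sum_{k\ge1}H_Q\Bigl(\frac{4h(\zeta)}{4k+1}\Bigr),\qquad\zeta\in\Omega.\tag{13}$$

If $Q[ru]\ge0$ for $0<r\le1$ and $Q[x(\omega)]\ge0$ for $\omega\in\Omega$, then $Q=0$.

*Proof.* Suppose $Q\ne0$, and let $s^*\ge p$ be the supremum of all $s$ for which $W_s=\sup_rH_Q(r)/r^s$ is finite. By (13), $W_s\le CW_s\sum_k(4/(4k+1))^s$. For large $s$ this excludes $0<W_s<\infty$, so $s^*$ is finite. Also by (13), $Q(\zeta)=O(|\zeta|^s)$ on all of $\Omega$ for each $s<s^*$. We show that $Q$ decays with an exponent larger than $s^*$.

Let $x_1=u$. By Lemma 4, choose $x_2=x(\omega)$ with $\omega\in\Omega$, $|\arg\omega|\le\theta_1$ and $Z_{x_2}(s^*)<0$. Write $Z_i=Z_{x_i}$, and note that $Z_1(s^*)>0$. For $1<s<s^*$, put

$$I_i(s)=\int_0^1Q[rx_i]\,r^{-s-1}dr,\qquad J(s)=\int_0^1Q(r)\,r^{-s-1}dr.$$

For each root $\zeta$ of $x_i$, Cauchy's theorem gives

$$\int_0^1Q(r\zeta)r^{-s-1}dr=\zeta^sJ(s)+\zeta^s\int_1^\zeta Q(w)w^{-s-1}dw.$$

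The last term is entire in $s$. It is $O\bigl(|\zeta|^{\min(\operatorname{Re}s,p)}(1+|\log|\zeta||)\bigr)$, locally uniformly in $s$. Averaging over $\zeta$ and $\bar\zeta$ and summing over the roots gives $I_i=Z_iJ+E_i$, where $Z_i$ and $E_i$ extend holomorphically to $\operatorname{Re}s>1$. Hence

$$Z_1I_2-Z_2I_1=Z_1E_2-Z_2E_1.\tag{14}$$

Expand (14) at a point $s_0<s^*$ close to $s^*$. The Taylor coefficients of $I_1$ and $I_2$ are non-negative, because $Q[rx_i]\ge0$. Let $a_n$ be those of $I_1+I_2$. Both $Z_1(s_0)$ and $-Z_2(s_0)$ are bounded below by a positive constant. Comparing coefficients and using Cauchy's estimates gives

$$a_n\le B^{n+1}+\sum_{k=1}^nB^ka_{n-k},$$

with a constant $B$ independent of $s_0$. By induction, $a_n\le2B(3B)^n$. By monotone convergence, the integral $I_1(s)$ is finite for $s<s_0+1/(3B)$. So it is finite for some $s_1>s^*$.

We have $Z_1(s)=(1-q^{-s})\sum_kk^{-s}$. Its reciprocal is a Dirichlet series $\sum_k\beta_kk^{-s}$ that converges absolutely for $s>1$. Dirichlet inversion gives $Q(r)=\sum_k\beta_kQ[(r/k)u]$, and therefore

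$$\int_0^1|Q(r)|\,r^{-s_1-1}dr<\infty.$$

Now fix $s<s^*$ and consider $Q(r\zeta)$, for small $r$, on the domain $|\arg\zeta|<\theta_2$, $1/4<h(\zeta)<4$. It is $O(r^s)$ there. On $[1/2,2]$, its derivative is $O(r^s)$ and its $L^1$ norm is $O(r^{s_1})$. So it is $O(r^{(s+s_1)/2})$ on this interval.

Apply the two-constants theorem on the arc $h(\zeta)=1$, $|\arg\zeta|\le\theta_1$. This gives $H_Q(r)=O(r^{s+\kappa(s_1-s)})$ with $\kappa>0$ independent of $s$. For $s$ close to $s^*$, the exponent exceeds $s^*$, a contradiction. ∎

Put $\tau_1=1-2\theta_1/\pi$ and $a=d^{-\tau_1}$.

**Lemma 7.** For large $d$, every admissible $P$ satisfies

$$|P(\zeta)|+|\zeta P'(\zeta)|\le C(|\zeta|/a)^p$$

on $\Omega$ and on the disk $|\zeta|\le2a$.

*Proof.* Let $P\ne0$. Since $p<4$, the maximum $W=\max_rH_P(r)/r^p$ is attained at some $r^*\in(0,1]$. We claim that

$$|P(\zeta)|\le CW|\zeta|^p,\qquad|\zeta|\le4a.\tag{15}$$

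Since $P$ is even, it suffices to treat the sector $\theta_1<\arg\zeta<\pi-\theta_1$, $|\zeta|<\cos\theta_1$, which has opening $\pi\tau_1$. There $P(\zeta)\zeta^{-p}$ is bounded and holomorphic. Its modulus is at most $CW$ on the two radii. On the arc it is at most $C^dW$, by Bernstein's growth bound for a polynomial of degree $2d$ with $|P|\le W$ on $[-1,1]$. For $|\zeta|\le4a$, the harmonic measure of the arc is at most $C|\zeta|^{1/\tau_1}\le C/d$. This proves (15).

The maximum principle for $P/\zeta^4$ now gives $|P(\zeta)|\le CWa^{p-4}|\zeta|^4$ for $|\zeta|\le a$. Hence $r^*\ge ca$.

Next we show $H_P(r^*)\le C$. Otherwise there is a sequence of admissible polynomials with $d\to\infty$ and $H_P(r^*)\to\infty$. The rescaled functions $Q_d(\zeta)=P(r^*\zeta)/H_P(r^*)$ satisfy $H_{Q_d}(r)\le r^p$ and $H_{Q_d}(1)=1$.

By Lemma 5 and the Arzelà–Ascoli theorem, a subsequence converges to some $Q$, uniformly on compact subsets of $\Omega$. The bound $r^p$ makes the convergence uniform on $\Omega\cap\{|\arg\zeta|\le\theta_1\}$ and lets us pass to the limit in sums over roots. Thus $H_Q(1)=1$, and Lemma 5 yields (13). The segments of $\Gamma_d$ become dense in angle, so admissibility yields $Q[x(\omega)]\ge0$ for all $\omega\in\Omega$. It also yields $Q[ru]\ge0$. This contradicts Lemma 6.

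Consequently $W\le Ca^{-p}$. The assertion follows from (15) and Cauchy's estimate for $|\zeta|\le2a$, and from Lemma 5 on the rest of $\Omega$. ∎

We now bound the total variation of $P[\cdot]$ along the path, for admissible $P$. By Lemma 7, each of the $2d+2$ segments contributes at most $Ca^{-p}$.

Consider a circle whose center has height $r$. By Lemma 3, the root $\zeta_k$ travels a distance at most $Cr$ inside $\Omega\cap\{|\zeta|\le Cr/k\}$. Since $p>2$, these roots together contribute at most

$$\sum_{k\ge1}Cr\,a^{-p}(r/k)^{p-1}\le C(r/a)^p.$$

The remaining term $\operatorname{Re}P(\omega)$ is a trigonometric polynomial of degree at most $2d$ on the circle. It is at least $-C(r/a)^p$. For $r\le a$ this follows from Lemma 7, and for $r>a$ from admissibility together with Lemma 7 applied to the $\zeta_k$. Its mean is its value at the center, which is at most $C(r/a)^p$. So its $L^1$ norm is at most $C(r/a)^p$.

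A trigonometric polynomial $T$ of degree at most $2d$ satisfies $\|T'\|_1\le2d\|T\|_1$ [11, Ch. X]. The circle therefore contributes at most $Cd(r/a)^p$. Summing the geometric series over $\mathcal D$ gives

$$\operatorname{Var}_{\Gamma_d}P[\cdot]\le Cda^{-p}=Cd^{1+\tau_1p}.\tag{16}$$

The last ingredient is a variant of a result of Kane [9, Prop. 20]. We include a proof because we need distinct points.

**Lemma 8.** Let $\mathcal V$ be a finite-dimensional space of continuous real functions on $[0,1]$. Suppose every nonzero $\psi\in\mathcal V$ satisfies $\max\psi>0$ and $\operatorname{Var}\psi\le\frac n3\max\psi$. Then there are distinct $t_1,\dots,t_n$ with $\sum_i\psi(t_i)=0$ for all $\psi\in\mathcal V$.

*Proof.* Fix an inner product on $\mathcal V$. Let $\mu_\psi$ be the probability measure with density proportional to $e^\psi$, and let $t_i(\psi)$ be its $i/n$ quantile. These points are distinct and continuous in $\psi$, and

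$$\sum_i\psi(t_i(\psi))\ge n\int\psi\,d\mu_\psi-\operatorname{Var}\psi.$$

By compactness of the unit sphere, $\max\psi\ge c\|\psi\|$, and $\psi\ge\frac34\max\psi$ on an interval of length at least $c$; here $c$ depends on $\mathcal V$. Hence $\int\psi\,d\mu_\psi\ge\log\int e^\psi\ge\frac12\max\psi$ for large $\|\psi\|$, and the displayed sum is positive.

Assign to $\psi$ the vector representing the functional $\chi\mapsto\sum_i\chi(t_i(\psi))$. This continuous vector field points outward on a large sphere. By Brouwer's theorem, it has a zero. ∎

Let $P\in\mathcal P_d$ be nonzero. Then $\max_{\Gamma_d}P[\cdot]>0$, since otherwise all positive multiples of $-P$ would be admissible, contrary to Lemma 7. Dividing $-P$ by this maximum gives an admissible polynomial.

By (16), Lemma 8 applies to the functions $P[\cdot]$ along the path whenever $n\ge Cd^{1+\tau_1p}$. It gives a solution of (11). For large $d$ we have $n>2d+3$, so at least one of the layers is non-constant.

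Take $n=\lfloor K/2\rfloor$, and add a zero layer if $K$ is odd. Choosing $p$ close to $p_q$ and $\theta_1$ close to $\theta$ completes the proof of Proposition 3. ∎

### D. Equidistant Constellations

For given $K$, take the largest $d$ allowed by Proposition 3. Then $d=o(K)$, and $K$ is polynomial in $d$. Round all entries of the layers to multiples of $e^{-d}$, and then center and normalize the sum.

This changes $X$ by at most $CKe^{-d}$ in $L^1$, so it changes the output density by at most $CKe^{-d}$ uniformly. The proof of (10) therefore still applies. The new input lies on an equidistant constellation with at most $CKe^d\le q^K$ points. As in [1], the mapping need not be onto.

### E. Summary

Propositions 1–3, together with (10) and Sec. IV-D, give the following.

**Proposition 4.** Fix $q$ and $\mathsf{snr}>0$.

1. If $q=2,3,4$, then $D(K,q)=\Theta(K^{-2})$.
2. If $q\ge5$, then $D(K,q)=\exp(-K^{\gamma_q+o(1)})$ as $K\to\infty$, with $\gamma_q$ as in (3).
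3. Both statements remain true if the input must lie on an equidistant constellation with at most $M=q^K$ points.
4. If $q\ge5$, the least $K$ for which an input (1) has the first $2d$ moments of $\mathcal N(0,1)$ is $d^{1/\gamma_q+o(1)}$ as $d\to\infty$.

## V. Overview: Mappings for the AWGN Channel

### A. Previous Results: Layered Mappings

Approaching capacity by superposition goes back to Duan, Rimoldi and Urbanke [5]. Abbe and Telatar [3] use the binomial mapping with polar codes, and Abbe and Barron [4] bound its gap by $O(1/m)$.

The entropic CLT of Bobkov, Chistyakov and Götze [6, Cor. 1.2] settles the case of $K$ equal copies of one fixed layer. The gap then has order $K^{-(k-2)}$, where $k\ge3$ is the order of the first nonzero higher cumulant. Kuperberg [7] notes that cumulants obstruct the matching of Gaussian moments by weighted copies of a single variable. Proposition 2 is a short step from these facts. The new results are those for $q\ge5$, where layers of different shapes and sizes cancel each other's cumulants.

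Several of our tools have precedents. Michelen and Sahasrabudhe [8] use zero-free sectors and harmonic measure to prove central limit theorems; Sec. III uses these tools to limit the speed of convergence. The principle behind Lemma 8 is Kane's [9]. The positivity argument after (14) adapts Landau's proof for Dirichlet series with non-negative coefficients.

### B. Previous Results: Unstructured Mappings

Geometric shaping achieves the gap $\mathsf{snr}\cdot2^{-m}$ [4], as reported in [1]. For a fixed finite target distribution, Böcherer and Geiger [12] improve the $O(1/M)$ relative entropy bound of [1] to $O(1/M^2)$. If only the number of signal points is limited, the optimal gap is exponentially small in that number [13], [14]. None of these results imposes the structure (1).

## VI. The Optimal Exponent

### A. Numerical Values

Evaluating (2) and (3) gives the following rounded values, which are not used in the proofs.

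| $q$ | 5 | 8 | 16 | 256 |
|---|---|---|---|---|
| $\gamma_q$ | 0.26 | 0.34 | 0.43 | 0.60 |

For large $q$, the function $\ell$ of Lemma 2 satisfies $\ell(t)\ge-v\min(t^2,t^4)$ for all $t$, and $\ell(t)\ge1-vt^2$ for $t\ge\log q+2$. Since $v<1/q$, it follows that $\Psi_p(b)>0$ for each fixed $p\in(2,4)$ and large $q$. Hence $p_q\to2$. As $\tau\sim2/\log q$, we obtain

$$\gamma_q=1-\frac{4+o(1)}{\log q},\qquad q\to\infty.$$

### B. Conclusions

With $m$ bits at the uniform interface, one-bit and two-bit layers cannot improve on the order $m^{-2}$ of the CLT approach. Three-bit layers achieve $\exp(-m^{\gamma_8+o(1)})$ with $\gamma_8\approx0.34$, and this exponent is optimal. The exponent does not depend on the signal-to-noise ratio. It approaches 1 as the layers grow, but stays below 1 for every fixed layer size.

The upper bound rests on compactness and a fixed-point theorem, so it gives neither explicit constants nor an efficient algorithm. Computing good layers for moderate $K$ remains open.
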